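# $\ell_1$-Minimization with Prior Knowledge: Dimension-Free Recovery and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge in the form of a matrix $X$ can make hard sparse recovery problems convex: one minimizes $\|z\|_1$ subject to $AXz=b$ and returns $Xz$. Welper proposed this method as a model for learned expertise, with guarantees based on the null space property of $AX$. We determine what it can do without this property.

First, we construct a matrix $A$ with $\mathcal O(s^2)$ rows and a matrix $X$ with $\mathcal O(s^2n)$ columns that recover every signed $s$-sparse vector in $\mathbb R^n$. The number of measurements does not depend on $n$, which is impossible under the null space property. Second, if trivial equations may be appended as scratch space, the method is complete. A union of rational subspaces is solved by some $X$ of polynomial size if and only if it is solved by a Boolean circuit of polynomial size, and such an $X$ can be learned from a tree of unsolved exercises. In particular, a norm given by a linear program of polynomial size recovers all $s$-sparse vectors from the optimal number of $2s$ measurements.

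## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, sparse recovery asks for
$$\min_{x\in\mathbb R^n}\|x\|_0\quad\text{subject to}\quad Ax=b. \tag{1}$$
Since this is $NP$-hard [14], efficient methods target subclasses. A flexible way to do so is to fix a matrix $X\in\mathbb R^{n\times p}$, solve the convex problem
$$\min_{z\in\mathbb R^p}\|z\|_1\quad\text{subject to}\quad AXz=b, \tag{2}$$
and return $x=Xz$. For $X=I$ this is basis pursuit. Welper [18] regards $X$ as the knowledge of an expert and shows that a student can acquire it from a tree of increasingly difficult exercises. This raises the question of how much expertise a matrix can hold: *which classes are solved by (2) with an $X$ of polynomial size?*

The guarantees in [18] use the null space property (NSP) of $AX$, which has a hard limit. An $m\times p$ matrix with the NSP of order $s\ge2$ has $m\gtrsim s\log(p/2s)$ rows, see [4] and [5, Theorem 10.11]. A class $\{Xz:\|z\|_0\le t\}$ contains all $s$-sparse vectors only if $p\ge n$ and $t\ge s$. Hence, whatever the choice of $X$, recovering these vectors through the NSP requires
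$$m\gtrsim s\log(n/2s). \tag{3}$$
Prony's algebraic method needs only $2s$ measurements. One might therefore suspect that the logarithm is the price of convexity, and that (2) captures only a small part of what is tractable. We show that neither is the case.

- **Dimension-free recovery** (Theorem 3.1). For an explicit $A$ with $\mathcal O(s^2)$ rows and an $X$ with $\mathcal O(s^2n)$ columns, (2) recovers all $s$-sparse vectors, with arbitrary signs, magnitudes and supports.
- **Completeness** (Theorem 4.2). After appending trivial equations to $Ax=b$, every class that has an efficient solver is solved exactly by (2) with an $X$ of polynomial size. This matrix can be taught by a curriculum.
- **Optimal sampling** (Corollary 5.1). For all $n\ge2s$, an efficiently computable norm recovers all $s$-sparse vectors from $2s$ measurements.

These results concern exact data. The matrices have polynomial bit length but are badly conditioned.

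Section 2 introduces a language for building matrices $X$. Sections 3 and 4 contain the two main theorems and Section 5 gives applications. The longer proofs are in the appendix.

**Non-Negative Recovery.** Non-negative $s$-sparse vectors are recovered by linear programming from $2s+1$ moments, because cyclic polytopes are neighborly [3, 19]. For signed vectors, basis pursuit requires centrally symmetric neighborly polytopes, whose dimension obeys (3), see [12]. We use the classical certificates of the non-negative theory, which are non-negative polynomials. The new part of Theorem 3.1 is a reduction of signed recovery to $\mathcal O(s)$ one-signed problems inside a single instance of (2).

**Choice of the Regularizer.** Problem (2) is also known as $\ell_1$-synthesis. It can recover $Xz$ even if $z$ is not identifiable [7, 13]. Among convex regularizers chosen independently of $A$, the $\ell_1$-norm is optimal for criteria based on restricted isometry [17]. In contrast, our regularizers depend on $A$. Dictionaries adapted to the design are used in [9] to reduce the effect of ill-conditioning in sparse regression.

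**Simulation by Linear Programs.** Linear programs can simulate algorithms on Boolean inputs [1, 2]. Every continuous piecewise affine map is a linear image of the solution of a parametric linear program [8], in general of exponential size. The closest work to Theorem 4.2 is by Kolman, Koreček and Tiwary [10], together with the concurrent preprints of Barez and of Black, Hertrich, Kober, Loho and Stargalla discussed there. They represent efficiently computable support functions on all real inputs by ReLU networks or by differences of two linear programs.

Three devices in our Appendix A.4 appear in [10]: bits encoded at a variable scale, shifted grids, and a subspace grown by Diophantine approximation. The last goes back to Frank and Tardos [6]. In our setting the algorithm is correct only on a union of subspaces, and the answer must be the minimizer of one sign-symmetric problem (2). Theorem 3.1 does not use any such simulation.

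### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $e_j$ for unit vectors and $\mathbf 1$ for the vector of ones. Absolute values, positive parts and inequalities of vectors are entrywise. A vector is *one-signed* if it is non-negative or non-positive. The moment matrix is
$$V_d=(j^h)_{0\le h<d,\ j\in[n]}.$$
Any $d$ of its columns are linearly independent. The *size* of a rational object is its binary encoding length. Constants of order $2^{\mathrm{poly}}$ have polynomial size and can be computed in polynomial time. All matrices below are rational, while $x$, $b$ and $z$ are real.

## 2 Classes and Programs

### 2.1 Solving a Class

**Definition 2.1.** A *class* is a finite union $\mathcal C$ of subspaces of $\mathbb R^n$ on which $A$ is injective. A matrix $X$ *solves* $\mathcal C$ if for every $x\in\mathcal C$, problem (2) with $b=Ax$ is feasible and all its minimizers satisfy $Xz=x$. It solves $\mathcal C$ *with $N$ scratch equations* if it solves $\mathcal C\times\{0\}$ for the matrix
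$$A_N=\begin{bmatrix}A&0\\0&I_N\end{bmatrix}.$$

The intended classes consist of minimizers of (1), although the proofs do not need this. Scratch equations only state that $N$ new variables are zero. They carry no information about $x$ and do not change (1).

### 2.2 Programs

It is easier to design a sequence of small optimization problems than a single large one.

**Definition 2.2.** A *program* with input $b$ is a sequence of stages, together with an output that is linear in their variables. A *stage* consists of

1. new variables $z$,
2. linear equations for $z$, whose right hand sides are linear in $b$ and in the variables of earlier stages,
3. a list of objectives of the form $\sum_jc_j|z_j|$ with $c_j\ge0$, which are minimized lexicographically.

A *run* picks a minimizer in each stage, in order. The program *solves* $\mathcal C$ if for all inputs $b=Ax$ with $x\in\mathcal C$, no run meets an infeasible stage and every run has output $x$. In a *positive program*, all variables are also constrained to be non-negative.

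With rapidly decreasing weights, all stages can be merged into one.

**Lemma 2.3.** *From a program that solves $\mathcal C$, one can compute in polynomial time matrices $G,H,Y$ such that for $x\in\mathcal C$ and $b=Ax$ the problem*
$$\min\|z\|_1\quad\text{subject to}\quad Gz=Hb \tag{4}$$
*is feasible and all its minimizers satisfy $Yz=x$. The equations and the output are those of the program, up to a positive rescaling of each variable. The same holds for positive programs, with $z\ge0$ added to (4).*

Problem (4) usually has more equations than there are measurements. The next lemma shows that any further independent measurements can hold these equations, even though their values are non-zero.

**Lemma 2.4.** *Let $A=\begin{bmatrix}A_0\\E\end{bmatrix}$ have full row rank, where $A_0$ has $m_0$ rows. Assume that a program with input $A_0x$ solves $\mathcal C$, with $p$ variables and no more equations than $E$ has rows. Then one can compute in polynomial time a matrix $X$ with $p+m_0$ columns that solves $\mathcal C$ for $A$, without scratch equations.*

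The proofs are in Appendices A.1 and A.2.

## 3 Dimension-Free Recovery

### 3.1 Result

**Theorem 3.1.** *Let $s\ge1$, $n\ge312s^2$ and $M=(2n)^{150s}$. Define the $312s^2\times n$ matrix*
$$A_{(i,h),j}=j^hM^{ij},\qquad 0\le i<13s,\quad 0\le h<24s,\quad j\in[n]. \tag{5}$$
*There is a matrix $X$ with $\mathcal O(s^2n)$ columns, computable in time polynomial in $n$, that solves the class of all $s$-sparse vectors in $\mathbb R^n$ without scratch equations.*

The proof is in Appendix A.3. Since $A$ contains $V_{2s}$, the recovered vector is the unique minimizer of (1).

The number of rows is below the barrier (3) once $\log n$ exceeds a constant multiple of $s$. For fixed $s$, the number of measurements is constant and $X$ has only a constant factor more columns than the identity. We have not optimized the constants.

### 3.2 Construction Idea

The program maintains a sparse *envelope* $w\ge0$. It aims for $|x|\le w$, after which linear algebra determines $x$. There are three ingredients.

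1. *Search.* Suppose that all large entries of a vector lie inside the envelope, except for one of known sign. This entry can then be located from $\mathcal O(s)$ moments, as in non-negative recovery. We store the result in two numbers, a mass and a mean. A failed search therefore adds at most two wrong indices to the envelope.
2. *Tilting.* The rows of $A$ contain the moments of the tilted vectors $(M^{ij}x_j)_j$. As $i$ increases, one uncovered entry dominates all others, except at $s$ or fewer steps.
3. *Signs.* Problem (2) has no sign constraints. However, minimizing $\|u\|_1+|\sigma|$ subject to $\mathbf 1^Tu+\sigma=\rho$ forces $u$ to have the sign of $\rho$. In each step we take for $\rho$ a new linear form in $x$. Fewer than $s$ of these forms are too small to be useful.

Thus $\mathcal O(s)$ searches with $\mathcal O(s)$ equations each are sufficient.

## 4 Tractable Classes

### 4.1 Result

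We now consider arbitrary matrices and classes, subject only to a bound on their bit length.

**(A1)** The entries of $A$ are integers of absolute value at most $2^L$, with $L\ge1$. Each subspace of $\mathcal C$ is spanned by integer vectors with the same bound.

The number of subspaces may be exponential. We make no assumption on rank, conditioning or randomness. Let $B=\mathcal O(m^2(L+\log mn))$ be the number defined in (8) below.

**Definition 4.1.** A Boolean circuit *solves* $\mathcal C$ if for every integer vector $b\in A\mathcal C$ with $\|b\|_\infty\le2^B$ it returns the $x\in\mathcal C$ with $Ax=b$, as an integer vector and a common denominator. Its output on other inputs is arbitrary.

**Theorem 4.2.** *Assume (A1).*

1. *If a circuit of size $T$ solves $\mathcal C$, then some matrix $X$ solves $\mathcal C$ with scratch equations. It can be computed from $A$, $L$ and the circuit in time $\mathrm{poly}(m,n,L,T)$. Each column of $X$ has at most one non-zero entry in its first $n$ rows.*
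2. *Conversely, if $X$ solves $\mathcal C$ with scratch equations, then $\mathcal C$ is solved by a circuit of size polynomial in $m,n,L$ and the size of $X$.*

The proof is in Appendix A.4. The circuit only handles short integer inputs, whereas $X$ recovers every real vector in the class. The result can also be stated without reference to scratch equations.

**Corollary 4.3.** *For the matrix in Theorem 4.2(1), $\|x\|_X:=\min\{\|z\|_1:Xz=(x,0)\}$ is a norm on $\mathbb R^n$. Every $x\in\mathcal C$ is the unique minimizer of $\|x'\|_X$ subject to $Ax'=Ax$.*

**Remark 4.4.** The vertices of the unit ball of $\|\cdot\|_X$ form a matrix that solves $\mathcal C$ without scratch equations. In general, every such matrix is exponentially large. Let $A=[I_2\ \ 0]\in\mathbb R^{2\times3}$ and let $\mathcal C$ consist of the lines through $(1,t,t^2)$, $t\in[2^{L/2}]$, for even $L$. This class is clearly tractable. Some minimizer of (2) is $2$-sparse, and a plane contains at most two of the lines. Hence $p^2\ge2^{L/2-1}$.

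### 4.2 Construction Idea

Let $x$ lie in the subspace $S\subset\mathcal C$. Rounding $b$ would move it out of $AS$, where the circuit is useless. Diophantine approximation instead gives an integer vector of nearly the same direction that lies exactly in $AS$. The circuit maps it to a vector in $S$.

We fit $b$ with all vectors found so far and repeat with the residual. Each round adds a dimension, so the residual vanishes after $m$ rounds. This gives a positive program. To remove the sign constraints, we run $2m-1$ copies with the sign device of Section 3.2 and take their median.

### 4.3 Curricula

A *curriculum* is a rooted tree whose non-root nodes carry right hand sides for $A_N$, without solutions. The student works upward.

- At a leaf, she finds a $1$-sparse solution by trying all columns.
- At an inner node, she solves (2), with the solutions of the children as prior knowledge.
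- At the root, she returns the matrix of the solutions of the children.

**Proposition 4.5.** *Let the columns of $A$ be non-zero and pairwise non-parallel. Let $X\in\mathbb Q^{(n+N)\times p}$ be the matrix of Theorem 4.2(1), with zero columns removed. The student learns $X$ from a curriculum with at most $2p(N+1)$ nodes and depth at most $1+\lceil\log_2(N+1)\rceil$. Every solution she computes is a unique global $\ell_0$-minimizer.*

*Proof.* For each column $x$ of $X$, halve its support recursively down to singletons. Give the node of a subset $J$ the right hand side $A_Nx_J$, where $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. Attach these $p$ trees to the root.

The last $N$ entries of any solution are forced, and the first $m$ entries of the right hand side are a multiple of one column of $A$. Thus $x_J$ is the unique sparsest solution. Moreover, $A_N$ is injective on vectors supported in $\operatorname{supp}x$. At an inner node the only feasible point of (2) is therefore $z=(1,1)$, which yields $x_J$. ∎

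The halving of supports is taken from [18]. Unlike the random exercises there, ours are deterministic and display their scratch entries, so no sparse factorization is needed. Together with Theorem 4.2 we obtain a characterization.

**Corollary 4.6.** *Consider a sequence of classes with (A1), with $m,L\le\mathrm{poly}(n)$ and with columns as in Proposition 4.5. The following are equivalent.*

1. *The classes are solved by circuits of polynomial size.*
2. *They are solved, with scratch equations, by matrices $X$ of polynomial size.*
3. *The student learns such matrices in polynomial time from curricula of polynomial size.*

## 5 Applications

### 5.1 Convex Recovery from $2s$ Measurements

**Corollary 5.1.** *For $n\ge2s$, there is a norm on $\mathbb R^n$ whose minimization recovers every $s$-sparse $x$ from $V_{2s}x$. The norm is given by a linear program that can be constructed in time polynomial in $n$.*

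*Proof.* Assumption (A1) holds with $L=\lceil2s\log_2n\rceil$. Prony's method solves the class in polynomial time, as follows. Given $b=(b_0,\dots,b_{2s-1})$, find a non-zero polynomial $\pi(t)=\sum_{k=0}^s\pi_kt^k$ with $\sum_k\pi_kb_{h+k}=0$ for $0\le h<s$. The $s$-sparse vector $(\pi(j)x_j)_j$ lies in the kernel of $V_s$, so it is zero. Hence $x$ is supported on the at most $s$ roots of $\pi$ in $[n]$ and is found by Gaussian elimination. Now apply Corollary 4.3. ∎

No method can use fewer measurements, because two $s$-sparse vectors would then have the same image.

### 5.2 1-in-3-SAT

We modify the reduction in [18] so that the formula appears only in $b$. For $\nu$ Boolean variables, introduce $y,\bar y\in\mathbb R^\nu$, with one entry per literal. For each possible clause $c$, let $\ell_c(y,\bar y)$ be the sum of its three literals. Let $\chi_c\in\{0,1\}$ indicate whether $c$ occurs in the formula. With four more variables per clause, consider
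$$y+\bar y=\mathbf 1,\qquad \sum_{k=0}^3u_{c,k}=1-\chi_c,\qquad \ell_c(y,\bar y)-\sum_{k=0}^3k\,u_{c,k}=\chi_c .$$
Every solution has at least $\nu+\sum_c(1-\chi_c)$ non-zero entries. A 1-in-3 assignment gives a $0/1$ solution with exactly this many, which is therefore a global $\ell_0$-minimizer.

Take any family of satisfiable formulas for which a circuit of polynomial size finds assignments. The lines through the resulting solutions form a class, since a non-zero right hand side determines both the multiple and the formula. By Corollary 4.6, a single learnable matrix $X$ of polynomial size solves all formulas of the family on $\nu$ variables.

## 6 Conclusion

The logarithm in (3) is a cost of the null space property and is not inherent in $\ell_1$-minimization with prior knowledge. With scratch equations, this method solves exactly the tractable classes. Several questions remain.

- Without scratch equations and with $X$ of polynomial size, the optimal number of measurements lies between $2s$ and $\mathcal O(\min\{s^2,s\log(en/s)\})$. Is it $\mathcal O(s)$?
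- Stability with dimension-free constants is impossible far below (3), see [5, Chapters 10 and 11]. How well conditioned can dimension-free recovery be?
- Our teacher knows an algorithm for the class, and the exercises use scratch variables. The question from [18] of a curriculum inside 1-in-3-SAT itself is not settled here.

## A Details and Proofs

### A.1 Merging Stages: Lemma 2.3

Concatenate the equations of all stages into $Gz=Hb$. Concatenate their lists of objectives and append $\|z\|_1$. Lexicographic minimizers exist, since we successively minimize non-negative polyhedral functions on non-empty polyhedra.

Every lexicographic minimizer is a run. Otherwise, we could replace its first non-optimal stage by a minimizer and continue the run from there, which gives a lexicographically better point.

Consider first a positive program, with objectives $c_1^Tz,\dots,c_R^Tz$ scaled to have integer coefficients. By Cramer's rule, every elementary vector of $\ker G$ (see Lemma B.1) is a positive multiple of an integer vector $g$ with $|c_k^Tg|\le\Delta$ for all $k$, where $\Delta=2^{\mathrm{poly}}$. Put
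$$c=\sum_{k=1}^R(\Delta+1)^{R-k}c_k>0 .$$
If $(c_k^Tg)_k$ is lexicographically negative, then $c^Tg<0$.

Let $z$ minimize $c^Tz$ and suppose that a feasible $z'$ is lexicographically better. Decompose $z'-z$ by Lemma B.1. For some summand $g$, the vector $(c_k^Tg)_k$ is lexicographically negative. The sign condition makes $z+g$ feasible, and its cost is smaller, a contradiction. Hence all minimizers of $c^Tz$ are runs.

For signed variables, apply this argument to $[G,-G]$ and $z=z^+-z^-$, with equal weights on both parts. A minimizer $z$ of $\sum_jc_j|z_j|$ gives a minimizer $(z_+,(-z)_+)$ of the split problem, so it is lexicographically minimal. Finally, rescale each $z_j$ by $c_j$. ∎

### A.2 Measurements as Scratch Space: Lemma 2.4

Take $G,H,Y$ from Lemma 2.3 and add zero equations until $G$ has as many rows as $E$. For $\delta>0$ and a right inverse $A^+$ of $A$, define linear maps of $(z,\beta)\in\mathbb R^p\times\mathbb R^{m_0}$ by
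$$D(z,\beta)=\begin{bmatrix}\beta\\ \delta^{-1}(Gz-H\beta)+EYz\end{bmatrix},\qquad X(z,\beta)=Yz+A^+\big(D(z,\beta)-AYz\big).$$
Then $AX=D$. Let $x\in\mathcal C$ and $b_0=A_0x$. The constraint $D(z,\beta)=Ax$ of (2) reads
$$\beta=b_0,\qquad Gz-Hb_0=\delta E(x-Yz).$$
A minimizer $z^*$ of (4) with input $b_0$ satisfies the second equation. Hence every minimizer $(z,b_0)$ of (2) has $\|z\|_1\le\|z^*\|_1$.

Apply Lemma B.2 to the point $(z_+,(-z)_+)$ and the polyhedron
$$\{(z^+,z^-)\ge0:\ G(z^+-z^-)=Hb_0,\ \ \mathbf 1^T(z^++z^-)\le\|z^*\|_1\}.$$
All points of this polyhedron have output $x$, and only its equations can be violated. With $\kappa=2^{\mathrm{poly}}$ independent of $x$ and $\delta$, we obtain
$$\|x-Yz\|_1\le\kappa\|Gz-Hb_0\|_1\le\kappa\delta\|E\|_{1\to1}\|x-Yz\|_1.$$
Choose $\delta$ with $\kappa\delta\|E\|_{1\to1}\le1/2$. Then $Yz=x$, and therefore $X(z,b_0)=x$. ∎

### A.3 Dimension-Free Recovery: Theorem 3.1

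Throughout this section, $d=24s$ and $\Gamma=(2n)^{75s}$, so that $M=\Gamma^2$.

#### A.3.1 Boxes

For a one-signed $u\ne0$, define its mass $\alpha=\|u\|_1$, its mean $t=\sum_jj|u_j|/\alpha$ and
$$\omega(u)_j=\alpha\,(1-|j-t|)_+ .$$
Set $\omega(0)=0$. The vector $\omega(u)$ is non-negative, is supported on at most two adjacent indices and satisfies $V_2\omega(u)=V_2|u|$.

**Lemma A.1.** *Let $u$ be one-signed. Subject to $V_2(v'+v'')=V_2u$, minimize first $\|v'\|_1+\|v''\|_1$ and then $\sum_jj^2(|v'_j|+|v''_j|)$. The differences $v'-v''$ of the minimizers form exactly the box $\{v:|v|\le\omega(u)\}$.*

*Proof.* The case $u=0$ is trivial, and by symmetry we may assume $u\ge0$. The first objective is at least $\alpha$, with equality if and only if $v',v''\ge0$. On this set the second objective equals
$$\sum_j(j-\lfloor t\rfloor)(j-\lfloor t\rfloor-1)(v'_j+v''_j)$$
up to an additive constant. All terms are non-negative. They vanish if and only if $v'+v''$ is supported on $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$, that is, $v'+v''=\omega(u)$. The differences of such non-negative pairs fill the box. ∎

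#### A.3.2 Search for a Dominant Entry

**Lemma A.2.** *Let $T\subset[n]$ with $2|T|<d$, and let $f\in\mathbb R^n$ be non-negative outside $T$. Then $\|f\|_\infty\le(2n)^{2d}\|V_df\|_1$.*

*Proof.* If $\pi$ is a product of fewer than $d$ factors $t-i$ with $i\in[n]$, its coefficients are bounded by $(2n)^d$. Thus
$$\Big|\sum_j\pi(j)f_j\Big|\le F:=(2n)^d\|V_df\|_1.$$
The polynomial $\prod_{i\in T}(t-i)^2$ vanishes on $T$ and is at least one on the other integers. This gives $\sum_{j\notin T}f_j\le F$.

For $j\in T$, use $\prod_{i\in T\setminus\{j\}}(t-i)$. Its absolute value is at least one at $j$ and at most $n^d$ on $[n]$. Hence $|f_j|\le(1+n^d)F\le(2n)^dF$. ∎

**Lemma A.3.** *Let $w\ge0$ have at most $12s-2$ non-zero entries. Let $y\in\mathbb R^n$, $l\in[n]$ and $\rho$ satisfy*
$$0<y_l\le\rho,\qquad |y_j|\le w_j+y_l/\Gamma\quad\text{for all }j\ne l.$$
*Subject to $|v|\le w$, $u\ge0$ and $\|u\|_1\le\rho$, minimize first $\|V_d(y-v-u)\|_1$ and then $\|u\|_1$. Every minimizer satisfies*
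$$w_l+\omega(u)_l\ge y_l/8 .$$

*Proof.* Write $y=\bar y+g$ with $\bar y_l=y_l$, with $|\bar y_j|\le w_j$ for $j\ne l$, and with $\|g\|_\infty\le y_l/\Gamma$. The pair $(\bar y-y_le_l,\ y_le_l)$ is feasible and has first objective $\|V_dg\|_1$. For a minimizer, $f=v+u-\bar y$ therefore satisfies
$$\|V_df\|_1\le2\|V_dg\|_1\le2dn^dy_l/\Gamma\le(2n)^dy_l/\Gamma .$$
Outside $T=\operatorname{supp}w\cup\{l\}$ we have $f=u\ge0$. Lemma A.2 gives
$$\|f\|_\infty\le(2n)^{3d}y_l/\Gamma\le\delta:=\frac{y_l}{8n^2}.$$

If $u_j>0$, then $v_j=w_j$. Otherwise we could move mass from $u_j$ to $v_j$, which preserves the first objective and lowers the second. For $j\ne l$ it follows that $u_j\le(\bar y_j+f_j-w_j)_+\le\delta$. Moreover, $u_l\ge y_l-w_l-\delta$.

If $w_l\ge y_l/2$, we are done. Otherwise $u$ has mass $\alpha\ge u_l\ge y_l/4$, and its mean satisfies $|t-l|\le n^2\delta/\alpha\le1/2$. Thus $\omega(u)_l\ge\alpha/2\ge y_l/8$. ∎

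#### A.3.3 The Program

**Theorem 3.1 (restated).** *For $n\ge312s^2$ and the matrix (5), one can compute in polynomial time an $X$ with $\mathcal O(s^2n)$ columns that solves the class of $s$-sparse vectors.*

*Proof.* Let $x$ be $s$-sparse and put
$$y^i=(M^{ij}x_j)_{j\in[n]},\qquad\Omega=M^{3sn},\qquad\Lambda=8\Omega.$$
Then $|x|\le|y^i|\le\Omega|x|$ for $0\le i\le3s$. Let $A_0$ consist of the rows of $A$ with $i\le3s$. The input $A_0x$ lists the moments $V_dy^0,\dots,V_dy^{3s}$, where $y^0=x$.

By Cramer's rule, $\|x\|_\infty\le2^{\mathrm{poly}}\|V_sx\|_1$ for all $s$-sparse $x$. Lemma B.4, applied to $V_sx$, thus provides fixed linear forms $\rho_1,\dots,\rho_{3s}$ of the input such that
$$|\rho_i|\ge\Omega\|x\|_\infty \tag{6}$$
for all but at most $s-1$ indices $i$. We call $i$ *regular* if (6) holds.

*Stages.* For $k\in[6s]$, let $i=\lceil k/2\rceil$. Stage $k$ has variables $v'_{kh},v''_{kh}\in\mathbb R^n$ for $1\le h<k$, as well as $u^k\in\mathbb R^n$, $\sigma_k\in\mathbb R$ and $r^k\in\mathbb R^d$. With the abbreviation $v^k=\sum_{h<k}(v'_{kh}-v''_{kh})$, its equations are
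$$\begin{aligned}V_2(v'_{kh}+v''_{kh})&=\Lambda^{k-h}V_2u^h,\qquad h<k,\\ \mathbf 1^Tu^k+\sigma_k&=(-1)^k\rho_i,\\ V_d(v^k+u^k)+r^k&=V_dy^i .\end{aligned}$$
Its first two objectives are those of Lemma A.1, each summed over $h$. They are followed by
$$\|u^k\|_1+|\sigma_k|,\qquad\|r^k\|_1,\qquad\|u^k\|_1 .$$

A last stage $k=6s+1$ has the same box variables, box equations and box objectives. It also has the equation $V_dv^k+r^k=V_dx$ and the final objective $\|r^k\|_1$. The output is $v^{6s+1}$. All stages are always feasible.

*Effect of a stage.* Fix a run. Since $r^k$ is free, the first three objectives are minimized independently of the last equation. The third is at least $|\rho_i|$, with equality exactly if $u^k$ is one-signed with the sign of $(-1)^k\rho_i$ and $\|u^k\|_1\le|\rho_i|$. In particular, all $u^h$ are one-signed.

By Lemma A.1, the first two objectives restrict $v^k$ exactly to the box $|v^k|\le w^k$, where
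$$w^1=0,\qquad w^{k+1}=\Lambda\big(w^k+\omega(u^k)\big). \tag{7}$$
The envelopes $w^k$ increase with $k$ and have at most $2(k-1)$ non-zero entries. For $k\le6s$, the two remaining objectives are those of Lemma A.3, up to a global sign.

*Progress.* Call the stages $2i-1$ and $2i$ *step $i$*. We maintain a set $U\subset\operatorname{supp}x$, initially all of it, such that the current envelope satisfies $w_j\ge\Omega|x_j|$ for all $j\notin U$. At step $i$, call $l\in U$

- *dominant* if $|y^i_l|\ge\Gamma|y^i_j|$ for all $j\in U\setminus\{l\}$,
- *leading* if this holds for all $j\in U$ with $j<l$.

Suppose that $i$ is regular and $l$ is dominant. In one of the two stages, $(-1)^k\rho_i$ has the sign of $y^i_l$, and by (6) its magnitude is at least $|y^i_l|$. We have $|y^i_j|\le w^k_j$ for $j\notin U$ and $|y^i_j|\le|y^i_l|/\Gamma$ for $j\in U\setminus\{l\}$. Lemma A.3 and (7) give
$$w^{k+1}_l\ge\Lambda|y^i_l|/8\ge\Omega|x_l|,$$
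and we remove $l$ from $U$. In all other steps we leave $U$ unchanged.

Suppose instead that $U\ne\emptyset$ has no dominant index. Let $l$ be the largest leading index, which exists because $\min U$ is leading. As $l$ is not dominant, there is a smallest $l'\in U$ with $l'>l$ and $|y^i_{l'}|>|y^i_l|/\Gamma$. Every $j\in U$ with $j<l'$ satisfies
$$|y^i_j|\le|y^i_l|<\Gamma|y^i_{l'}|.$$
Passing to $i+1$ multiplies $|y_{l'}|/|y_j|$ by at least $M=\Gamma^2$. Thus $l'$, which is not leading at step $i$, is leading at step $i+1$.

A leading index remains leading as long as it is in $U$, because the relevant ratios grow and $U$ shrinks. Hence each index becomes leading at most once and is removed at most once. While $U\ne\emptyset$, every regular step causes one of these at most $2s$ events. There are more than $2s$ regular steps, so $U$ ends up empty.

Consequently $|x|\le w^{6s+1}$, and the last stage attains $r^{6s+1}=0$. The envelope has at most $12s\le d$ non-zero entries, so $V_d$ is injective on vectors with this support. The output is therefore $x$.

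*Size.* The program has $\mathcal O(s^2n)$ variables, coefficients of polynomial size and
$$6s(6s+1)+6s(d+1)+d=180s^2+36s$$
equations. The rows of $A$ outside $A_0$ number $(10s-1)24s$, which is at least as many.

The sequences $j\mapsto j^hM^{ij}$ in (5) are a basis of solutions of the linear recurrence with characteristic polynomial $\prod_{0\le i<13s}(t-M^i)^d$. A solution that vanishes on $312s^2\le n$ consecutive integers is zero. Hence $A$ has full row rank, and Lemma 2.4 completes the proof. ∎

### A.4 Completeness: Theorem 4.2

By (A1) and Cramer's rule, for each subspace $S$ of $\mathcal C$, the image $AS$ is the solution set of equations $h^Tb=0$ with integer vectors $h$ such that $\|h\|_1\le\Delta:=(mn4^L)^{m+1}$. Put
$$\epsilon=\frac1{128\Delta},\qquad Q=2^{m(m+1)}\epsilon^{-m},\qquad B=\lceil\log_2(3Q/\epsilon)\rceil,\qquad\eta=\frac{2^{-B}}{m+1}. \tag{8}$$

In positive programs we may use signed variables and inequalities, by splitting variables and adding slacks. The stage that minimizes $u^++u^-$ subject to $u^+-u^-=\alpha$ computes $\alpha_+$ and $|\alpha|$, and hence also minima and $\ell_1$-norms. In the next three lemmas we assume that a circuit of size $T$ solves $\mathcal C$.

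#### A.4.1 Probes

**Lemma A.4.** *There are fixed rational vectors $f_1,\dots,f_K$ and a Boolean circuit, all of polynomial size, with the following property. Let $S$ be a subspace of $\mathcal C$ and let $a\in AS$ with $\|a\|_1=1$. On input $\tilde a\in2^{-B}\mathbb Z^m$ with $\|\tilde a-a\|_\infty\le3\cdot2^{-B}$, the circuit returns bits $\beta_k$ such that $y=\sum_k\beta_kf_k$ satisfies*
$$y\in S,\qquad\|Ay-a\|_1\le1/16 . \tag{9}$$

*Proof.* Lemma B.3 yields $g\in\mathbb Z^m$ and $q\in[Q]$ with $\|g-q\tilde a\|_\infty\le\epsilon$. Thus $\|g-qa\|_\infty\le2\epsilon$. For each defining equation of $AS$, the integer $h^Tg=h^T(g-qa)$ has absolute value at most $2\epsilon\Delta<1$. Hence $g\in AS$. Moreover, $\|g\|_\infty\le Q+1\le2^B$ and $\|g/q-a\|_1\le2\epsilon m\le1/64$.

The given circuit returns the preimage $u/D$ of $g$ in $\mathcal C$, with $u$ an integer vector. This preimage lies in $S$ because $A$ is injective on $\mathcal C$. Compute a dyadic number $\tau$ with $|\tau qD-1|\le1/64$ and set $y=\tau u\in S$. Then $Ay=(\tau qD)\,g/q$, which gives (9).

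A fixed polynomial number of binary places is sufficient for $y$. We take for the $f_k$ the corresponding vectors $\pm2^ie_j$. ∎

**Lemma A.5.** *There is a positive program of polynomial size that, on input $r\in AS$, computes $m+1$ probes. A probe consists of a number $\gamma\ge0$ and numbers $\gamma\beta_1,\dots,\gamma\beta_K$ with bits $\beta_k$. If $\gamma>0$, then $r\ne0$ and $y=\sum_k\beta_kf_k$ satisfies (9) for $a=r/\|r\|_1$. At least one probe has $\gamma\ge\eta\|r\|_1$.*

*Proof.* Compute $\rho=2\|r\|_1$. For each shift $c\in\{0,\dots,m\}$ and each $i\in[m]$, compute
$$g_{i,0}=r_i+c\eta\rho,\qquad g_{i,k+1}=2|g_{i,k}|-\rho,\qquad\gamma=\min_{i\in[m],\ 0\le k\le B}|g_{i,k}| .$$
If $r=0$, all these numbers vanish. Otherwise, all $g_{i,k}$ lie in $[-\rho,\rho]$.

As a function of $g_{i,0}$, the number $g_{i,k}$ with $k\le B$ is piecewise linear with slopes $\pm2^k$. Each piece has a zero in the grid $2^{-B}\rho\,\mathbb Z$. Thus $|g_{i,k}|$ is at least the distance of $g_{i,0}$ from this grid. The shifts are equally spaced modulo the grid, so for each $i$ at most one of them gives a distance below $\eta\rho/2$. Since there are $m+1$ shifts, one has $\gamma\ge\eta\|r\|_1$.

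If $\gamma>0$, the signs of $g_{i,0},\dots,g_{i,B}$ determine $g_{i,0}/\rho$ up to an error of $2^{-B-1}$. To see this, run the recursion backwards with $g_{i,B+1}$ replaced by zero. Twice this estimate is an admissible input $\tilde a_i$ for Lemma A.4.

The number $\min\{\gamma,(g_{i,k})_+\}$ is $\gamma$ times the sign bit of $g_{i,k}$. On bits scaled by $\gamma$, AND is the minimum and NOT is $\xi\mapsto\gamma-\xi$. We can therefore evaluate the backward recursion and the circuit of Lemma A.4 on scaled bits. If $\gamma=0$, all scaled bits are zero. ∎

#### A.4.2 A Positive Program

**Lemma A.6.** *A positive program of polynomial size solves $\mathcal C$.*

*Proof.* Let $\theta=8^{-m-1}$ and $P=2/(\eta\theta)$. For a probe, consider new variables $\lambda,\pi_1,\dots,\pi_K$ with the linear constraints
$$|\lambda|\le P\gamma,\qquad|\pi_k|\le P\gamma\beta_k,\qquad|\pi_k-\lambda|\le P(\gamma-\gamma\beta_k).$$
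These are equivalent to $|\lambda|\le P\gamma$ and $\pi_k=\beta_k\lambda$. Hence the product $\lambda y=\sum_k\pi_kf_k$ is a linear expression in the new variables.

Let $x\in S$ and set $r_0=b$ and $x_0=0$. In round $k=1,\dots,m$, compute the probes of $r_{k-1}$. Let $(\gamma_i,y_i)$ range over all probes of the rounds $1,\dots,k$. With new variables $|\lambda_i|\le P\gamma_i$, minimize
$$\|r_k\|_1+\theta\|\lambda\|_1,\qquad\text{where}\quad x_k=x_{k-1}+\sum_i\lambda_iy_i,\quad r_k=b-Ax_k .$$
The output is $x_m$. By induction, $x_k\in S$ and $r_k\in AS$. Since $\lambda=0$ is feasible,
$$\|r_k\|_1+\theta\|\lambda\|_1\le\|r_{k-1}\|_1. \tag{10}$$
As $A$ is injective on $S$, it remains to show that $r_m=0$.

Suppose that $r_m\ne0$. Then all $a_k=r_k/\|r_k\|_1$ are defined. From each round $k$ select a probe with $\gamma\ge\eta\|r_{k-1}\|_1$ and let $d_k=Ay$, so that $\|d_k-a_{k-1}\|_1\le1/16$.

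By (10), the coefficient of this probe in any round from $k$ on has absolute value at most $\|r_{k-1}\|_1/\theta<P\gamma$. Its constraint is therefore inactive. Since local minima of convex functions are global, optimality in round $k$ implies, after scaling,
$$\Big\|a_k-\sum_{h\le k}\mu_hd_h\Big\|_1+\theta\|\mu\|_1\ge1\qquad\text{for all }\mu\in\mathbb R^k. \tag{11}$$

Let $D_k=\operatorname{span}(d_1,\dots,d_k)$. We show by induction that for $0\le k\le m$
$$\|\mu\|_1\le8^k\Big\|\sum_{h\le k}\mu_hd_h\Big\|_1\quad\text{for all }\mu\in\mathbb R^k,\qquad\operatorname{dist}_1(a_k,D_k)\ge\tfrac12 .$$
Both claims are trivial for $k=0$.

The first claim implies the second. Indeed, a point of $D_k$ at distance less than $1/2$ from $a_k$ has norm at most $3/2$. Its coefficients then satisfy $\theta\|\mu\|_1<1/2$, contrary to (11).

Now assume both claims for some $k<m$. Then $\operatorname{dist}_1(d_{k+1},D_k)\ge1/3$ and $\|d_{k+1}\|_1\le4/3$. For $u=u'+\mu_{k+1}d_{k+1}$ with $u'=\sum_{h\le k}\mu_hd_h$, we obtain $|\mu_{k+1}|\le3\|u\|_1$ and $\|u'\|_1\le5\|u\|_1$. Thus
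$$\|\mu\|_1\le(5\cdot8^k+3)\|u\|_1\le8^{k+1}\|u\|_1,$$
which is the first claim for $k+1$.

For $k=m$, the first claim gives $D_m=\mathbb R^m$, which contradicts the second. ∎

#### A.4.3 Removing the Sign Constraints

**Lemma A.7.** *If a positive program solves $\mathcal C$, then so does a program without sign constraints, of polynomially larger size. Its output consists of $n$ of its variables, and its equations are solvable for every input and every prescribed output.*

*Proof.* Bring the positive program into the form (4) with $z\ge0$. For $b\in A\mathcal C$, its optimal value is at most $\kappa\|b\|_1$ with $\kappa=2^{\mathrm{poly}}$, by Lemma B.2 applied to the point $0$. By Lemma B.4, there are linear forms $\rho_1,\dots,\rho_{2m-1}$ in $b$ of which at least $m$ satisfy $|\rho_k|\ge\kappa\|b\|_1$.

For each $k$, introduce a stage with signed variables and the equations
$$Gz^k+r^k=Hb,\qquad\mathbf 1^Tz^k+\sigma_k=\rho_k.$$
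Its objectives are $\|z^k\|_1+|\sigma_k|$, then $\|r^k\|_1$, then $\|z^k\|_1$.

Choose $\varsigma\in\{\pm1\}$ with $\varsigma\rho_k\ge0$. The first objective restricts $z^k$ exactly to $\varsigma z^k\ge0$ and $\|z^k\|_1\le|\rho_k|$. If $|\rho_k|\ge\kappa\|b\|_1$, this bound excludes no minimizer of the positive problem with input $\varsigma b$. The other two objectives then force $\varsigma z^k$ to be such a minimizer. As $\varsigma x\in\mathcal C$, we get $Yz^k=x$.

Add a last stage with equations $\xi-d^k=Yz^k$ for all $k$, objective $\sum_k\|d^k\|_1$ and output $\xi$. Its minimizer is the entrywise median of the $2m-1$ vectors $Yz^k$. At least $m$ of them equal $x$, so $\xi=x$. The solvability claim holds because $r^k$, $\sigma_k$ and $d^k$ are free. ∎

**Theorem 4.2 (restated).** *Under (A1), a circuit that solves $\mathcal C$ can be converted in polynomial time into a matrix $X$ that solves $\mathcal C$ with scratch equations and has at most one non-zero entry per column in its first $n$ rows. Conversely, every solving matrix gives a solving circuit of polynomially related size.*

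*Proof.* Apply Lemmas A.6, A.7 and 2.3, in this order. All constructions take polynomial time. We obtain $G,H,Y$, where each column of $Y$ has at most one non-zero entry. Let $N$ be the number of rows of $G$ and set
$$X=\begin{bmatrix}Y\\G-HAY\end{bmatrix}.$$
Then $A_NXz=(b,0)$ is equivalent to $AYz=b$ and $Gz=Hb$. For $b=Ax$ with $x\in\mathcal C$, all minimizers of (4) already satisfy the first equation. They are therefore exactly the minimizers of (2), and they satisfy $Xz=(x,0)$.

The converse holds because (2) is a linear program, which can be solved exactly in polynomial time [16]. ∎

*Proof of Corollary 4.3.* We have $\|x\|_X=\min\{\|z\|_1:Yz=x,\ Gz=HAx\}$. This is finite by Lemma A.7. It is convex, absolutely homogeneous and positive for $x\ne0$, hence a norm.

Let $x\in\mathcal C$, $Ax'=Ax$ and $\|x'\|_X\le\|x\|_X$. Since $\|x\|_X$ is the optimal value of (4), the vector $z$ that attains $\|x'\|_X$ is a minimizer of (4). Thus $x'=Yz=x$. ∎

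## B Technical Supplements

**Lemma B.1** ([15]). *Call a non-zero vector of a subspace elementary if its support is minimal. Every vector $v$ of the subspace is a sum of elementary vectors $g$ with $\operatorname{supp}g\subset\operatorname{supp}v$ and $g_jv_j\ge0$ for all $j$.*

**Lemma B.2** (Hoffman's bound, see [16, Theorem 10.5]). *For every rational matrix $F$ there is $\kappa=2^{\mathrm{poly}}$ with the following property. If $v$ is real and $\{z':Fz'\le v\}$ is non-empty, then every $z$ has $\ell_1$-distance at most $\kappa\|(Fz-v)_+\|_1$ from this set.*

**Lemma B.3** ([11, Proposition 1.39]). *Given $\tilde a\in\mathbb Q^m$ and a rational $\epsilon\in(0,1)$, one can compute in polynomial time $g\in\mathbb Z^m$ and an integer $1\le q\le2^{m(m+1)/4}\epsilon^{-m}$ with $\|g-q\tilde a\|_\infty\le\epsilon$.*

**Lemma B.4.** *Let $k\le K$ and $\varphi_i(\xi)=\sum_{h=1}^ki^{h-1}\xi_h$ for $\xi\in\mathbb R^k$ and $i\in[K]$. There is $\kappa=2^{\mathrm{poly}(K)}$ such that for every $\xi$ we have $\kappa|\varphi_i(\xi)|\ge\|\xi\|_1$ for all but at most $k-1$ indices $i$.*

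*Proof.* Any set $I$ of $k$ indices gives an invertible integer Vandermonde matrix. By Cramer's rule, $\|\xi\|_1\le\kappa\max_{i\in I}|\varphi_i(\xi)|$, with $\kappa$ independent of $I$. Hence the inequality cannot fail on all of $I$. ∎
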